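# The Time Complexity of Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing on $n$ elements, a pool answers Yes if it holds at least $u$ positives, No if it holds at most $l$, and arbitrarily otherwise. The positives can be determined up to $g=u-l-1$ errors of each kind, and no better. We ask how much computation this takes when the thresholds are part of the input. Let the number of positives lie between known bounds $p_0\ge u$ and $d$, and put $k=g+1$ and $r=d/\min(u,p_0-l)$. Up to factors polynomial in $d$ and $\log n$, we achieve error $g$ with $(2r)^{O(k)}$ nonadaptive tests in time $(2rk)^{O(k)}$. For large $n$, deterministic strategies need $(2r)^{\Omega(k)}$ tests. Under the Exponential Time Hypothesis (ETH) they also need time $k^{\Omega(k)}$, however they choose their pools. Thus, under ETH, the best possible accuracy cannot in general be reached in time polynomial in the optimal number of tests. In contrast, error $(1+\varepsilon)g$ is reached in time $(2r/\varepsilon)^{O(k)}$. Under Gap-ETH this dependence on small fixed $\varepsilon$ is optimal, up to the constant in the exponent. We also compute a concise cover of the whole solution space.

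## 1 Introduction

In group testing we are given a set $V$ of $n$ elements that contains an unknown set $P$ of $p$ *positive* elements. A seeker may choose *pools* $S\subseteq V$ and is told whether they contain a positive. Damaschke [11] generalized this by two thresholds $0\le l<u$. The answer is Yes if $|S\cap P|\ge u$, it is No if $|S\cap P|\le l$, and an adversary chooses it in all other cases. The *gap* is $g=u-l-1$.

Let the *error* of an output $Q$ be $\max(|P\setminus Q|,|Q\setminus P|)$. Damaschke showed that error $g$ can be guaranteed and that nothing smaller can. His strategy for this accuracy tests all $u$-sets and then inverts the answers in time $O(p^un^{g+1})$, for fixed thresholds. He asked whether the time can be improved, and how much computation is needed for a concise representation of all solutions.

The number of tests has since been reduced considerably. For fixed thresholds and $u\le p\le d$, Chen and Fu [7] use $O(d^{u+1}\log(n/d))$ nonadaptive tests, and Cheraghchi [8] uses $O(d^{g+2}\log d\log(n/d))$. Less is known about the computation. The decoders for $g>0$ in [4,7] still go through all $\binom nu$ subsets of size $u$. Sublinear decoders are known for $g=0$ and fixed $u$ [3,5]. See also [10] for recovery with high probability in the case without gap.

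The case $l=0$, $u=p=k$ is the game of guessing $k$ secrets [9]. Here Alon, Guruswami, Kaufman and Sudan [1] introduced list decoding as a tool. Razborov [22] then obtained $2^{O(k)}\log n$ questions together with a recovery time of $2^{O(k^2)}\log^2n$.

One might expect that well-designed pools will eventually make the time polynomial in the optimal number of tests, as in classical group testing. Hardness of decoding for some given pools is no objection, because the seeker can choose other pools. We show that this expectation is wrong, unless ETH fails. The adversary can use the gap to hide a hard problem in the answers to *all* pools at once. We also give an algorithm that matches the resulting bound, up to the constant in the exponent.

**Overview of the paper:** The seeker knows $l$, $u$ and bounds $p_0\le p\le d$, where $p_0\ge u$. None of these numbers is treated as a constant. We write
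$$k=g+1,\qquad m=\min(u,\,p_0-l),\qquad r=d/m.$$
Note that $m\ge k$ and $r\ge1$. If only $u\le p\le d$ is known, then $r=d/k$. If $p$ is known and the thresholds are centered at $p/2$, then $r\le2$. For guessing secrets, $r=1$. We aim at error $g+s$, with an integer *slack* $0\le s\le g$.

In Section 2 we show that $\frac12(2r)^{k/30}$ tests are necessary if $d\ge k+s$ and $n\ge d+16k^2$. In Sections 3 and 4 we give a nonadaptive strategy with
$$(2r)^{O(k)}\,\mathrm{poly}(d,\log n)\ \text{ tests and }\ \Big(\frac{2rk}{s+1}\Big)^{O(k)}\mathrm{poly}(d,\log n)\ \text{ time.}$$
Thus the exponent depends only on the gap, and $n$ enters only through its logarithm. For guessing secrets, $2^{O(k^2)}$ is replaced by $2^{O(k\log k)}$. We have not optimized the polynomial factors. For fixed thresholds we use more tests than [8], and our powers of $\log n$ are higher than in [22].

Section 5 shows that the term $k/(s+1)$ is inherent. For $s=0$, ETH excludes time $k^{o(k)}n^{O(1)}$, even for adaptive strategies that know $p$. For $s=\lfloor\varepsilon g\rfloor$, with small fixed $\varepsilon$ and $p\ge 2k$, Gap-ETH implies that time $(1/\varepsilon)^{\Omega(k)}$ is needed. Section 6 is a supplement on the solution space.

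**Notational remarks:** All strategies are deterministic and must succeed against every adversary. A pool may be specified by a list or by a circuit that decides membership. A set is *consistent* if its size is between $p_0$ and $d$ and it could have produced the given answers.

For a vector $x$ let $x(S)=\sum_{v\in S}x_v$. We put
$$\operatorname{dist}(x,y)=\max\Big(\sum_v(x_v-y_v)^+,\ \sum_v(y_v-x_v)^+\Big).$$
Sets are identified with their indicator vectors, so the error of $Q$ is $\operatorname{dist}(P,Q)$. The symmetric difference is denoted by $\oplus$.

For a map $h$ into $[M]=\{1,\dots,M\}$ we call the values *classes*, and $h[Q]$ is the vector that counts the elements of $Q$ in each class. A family of such maps is *universal* if any two elements collide under at most a $1/M$ fraction of the maps. On $N$ elements there are explicit universal families of $O(N^2)$ maps [6].

## 2 The Unavoidable Tests

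We first need a yardstick for the running time. The arguments here are of a standard kind, and related bounds appear in [1,8]. The assumption $d\ge k+s$ only excludes cases where the empty set is a correct output.

**Proposition 1.** *If $d\ge k+s$ and $n\ge d+16k^2$, then every strategy with error at most $g+s$ needs at least $\frac12(2r)^{k/30}$ tests.*

*Proof.* We fix an answer for every pool and draw $P$ at random. Suppose that each answer is illegal with probability at most $\pi$, and that each fixed output is correct with probability at most $1/2$. Then at least $1/(2\pi)$ tests are needed.

First let $P$ consist of $d-k-s$ fixed elements and a random $(k+s)$-subset $X$ of a further set $U$ of size $16k^2$. Answer Yes iff the expectation of $|S\cap P|$ is at least $(l+u)/2$. An illegal answer requires a deviation of $k/2$ in a given direction, so Hoeffding's inequality gives $\pi\le e^{-k/4}$. A correct output has fewer than $4k$ elements in $U$ and meets $X$. For a fixed output this has probability at most $1/2$. Hence $\frac12e^{k/4}$ tests are needed.

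Next fix $p\in[p_0,d]$ with $p\ge5k$. Obtain $P$ by deleting a random $5k$-set from a fixed set $U$ of size $p+5k$. Answer Yes iff $|S\cap U|\ge u$. Only a Yes can be illegal, and only if $k$ elements of a fixed $u$-subset of $S\cap U$ were deleted. Thus $\pi\le\binom{5k}k(u/p)^k\le(14u/p)^k$. No output is correct for two disjoint deleted sets, so a fixed output is correct with probability at most $1/2$. We get the bound $\frac12(p/(14u))^k$. For $p<5k$ this bound follows from the first one.

When $p$ is known, complementing the pools and negating the answers turns the thresholds into $p-u$ and $p-l$. Hence $\frac12(p/(14(p-l)))^k$ is a lower bound too. Since $r\le\frac du\cdot\frac{p_0}{p_0-l}$, at least
$$\tfrac12\max\big(e^{1/4},\sqrt r/14\big)^k\ge\tfrac12(2r)^{k/30}$$
tests are needed. ∎

## 3 Counting with a Blunt Test

In this section we work on a small ground set $W=\{0,\dots,N-1\}$ and allow factors polynomial in $N$. We hash $W$ into few classes and try to learn how many positives each class contains.

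If we had a pool with exactly $l$ positives, we could use it to shift the thresholds, as in [11]. No such pool is known to us. Instead we add elements one by one until the answer changes. The following observation lets us control the effect of the added elements.

*If real numbers with sum $T$ are arranged in a cycle, then from some starting point all partial sums are at least $\min(0,T)$.*

This is the classical cycle lemma: start just after a smallest partial sum. We order every subset of $W$ cyclically in the natural way. Its *intervals* include the empty set and the whole set.

As in the reconstruction method of Dinur and Nissim [13], we relax the problem to a linear program. A *fractional solution* is a vector $x\in[0,1]^W$ with $x(W)\ge p_0$, such that $x(S)\ge l+1$ for all pools that said Yes, and $x(S)\le u-1$ for all pools that said No.

**Lemma 1.** *Let $x,x'$ be fractional solutions and $z=x-x'$. Let $A,R$ be disjoint sets with $x'(A)\le l$, and suppose that $A\cup I$ has been tested for all intervals $I$ of $R$.*

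*(a) If $x(A\cup R)\ge u$, then $z(A)\le g+\max(0,-z(R))$.*

*(b) If $x'(R)\ge u$ and the intervals of $R$ have also been tested alone, then $z(A)\le2g$.*

*Proof.* (a) Grow $I$ from a starting point such that always $z(I)\ge\min(0,z(R))$. Let $S=A\cup I$ be the first pool with $x(S)>u-1$. It said Yes, so $x'(S)\ge l+1$. In particular $I\ne\emptyset$, and therefore $x(S)\le u$. Hence $z(A)+z(I)\le g$.

(b) Put $\theta=x(R)/x'(R)$, so that $x-\theta x'$ sums to zero on $R$. First grow $I$ such that always $x(I)\le\theta x'(I)$. The first $I$ with $x'(I)>u-1$ said Yes and has $x'(I)\le u$. Thus $l+1\le x(I)\le\theta u$, that is, $\theta\ge1-g/u$.

Now grow $I$ such that always $x(I)\ge\theta x'(I)$, and take the last $I$ with $x'(A\cup I)<l+1$. Then $I\ne R$, so $x'(A\cup I)\ge l$. This pool said No, whence $z(A\cup I)\le g$. Finally, $z(I)\ge-\frac gux'(I)\ge-g$. ∎

We fix the parameters for this section and the next:
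$$\lambda=\frac k{s+1},\quad \sigma=\lfloor s/6\rfloor,\quad \tau=\sigma+1,\quad D=13k,\quad K=2D,\quad \delta=\frac{\tau}{5D}.$$
Note that $1\le k/\tau\le6\lambda$. Hence we can choose the number of classes $M=O(kr^2\lambda^2)$ such that
$$M\ \ge\ \max\big(320Kr^2k^2/\tau^2,\ \ 16K/\delta^2,\ \ 10K^2/\tau\big).\tag{1}$$

The sets $A$ in Lemma 1 will be unions of classes. They must contain some prescribed classes, avoid some others, and have little weight elsewhere.

**Lemma 2.** *In time $(2r)^{O(k)}\mathrm{poly}(M)$ one can construct a family $\mathcal A$ of subsets of $[M]$ with the following property. Let $\Gamma\subseteq\Sigma\subseteq[M]$ with $|\Sigma|\le K$, and let $y$ be a nonnegative integer vector with sum at most $d$. Then some $A\in\mathcal A$ has $A\cap\Sigma=\Gamma$ and $y(A\setminus\Gamma)\le(m-k)/2$.*

*Proof.* Take a universal family of maps $f:[M]\to[\lceil2Kr\rceil]$. Let $\mathcal A_1$ consist of all sets $f^{-1}(T)$ with $|T|\le K$. Let $\mathcal A_2$ be a family that induces all subsets on every $(K+k)$-subset of $[M]$. Such a family can be built in time $2^{O(k)}\mathrm{poly}(M)$ [21]. We let $\mathcal A$ consist of all intersections $A_1\cap A_2$ with $A_i\in\mathcal A_i$. In particular, $\emptyset\in\mathcal A$.

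For $A_1=f^{-1}(f(\Gamma))$, the average of $y(A_1\setminus\Gamma)$ over $f$ is at most $d/(2r)=m/2$. Fix an $f$ for which this bound holds. Choose $A_2$ to contain $\Gamma$, to avoid $\Sigma\setminus\Gamma$, and to avoid $k$ classes of positive weight in $A_1\setminus\Gamma$ (or all of them, if there are fewer). The remaining weight is at most $\max(0,m/2-k)\le(m-k)/2$. ∎

Now we can describe the pools. Fix a universal family $\mathcal H$ of $O(N^2)$ maps $W\to[M]$. Given an initial segment $U$ of $W$ and $h\in\mathcal H$, write $\hat A=U\cap h^{-1}(A)$.

**Design:** For all $U$ and $h$, all $A,A'\in\mathcal A$, and all intervals $I$ of $W$, test the pool $\hat A\cup(I\setminus\hat A')$.

These are $(2r)^{O(k)}\mathrm{poly}(M,N)$ tests. A *profile* for $(U,h)$ is an integer vector $y$ with sum at most $d$ such that
$$\sum_c y_c(y_c-1)\le20d^2/M,\tag{2}$$
and such that some fractional solution $x$ has $x(U\cap h^{-1}(c))=y_c$ for all classes $c$. Whether a given $y$ is a profile can be decided by linear programming. If $X\subseteq W$ is consistent, then by Markov's inequality $h[X\cap U]$ is a profile for at least 95% of the maps $h$.

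**Lemma 3.** *Let $y,y'$ be profiles for $(U,h)$ that differ in at most $K$ classes. Then $\operatorname{dist}(y,y')\le2g+2\sigma$. If $U=W$, then $\operatorname{dist}(y,y')\le g+4\sigma$.*

*Proof.* Let $x,x'$ be the corresponding fractional solutions. Put $\Gamma=\{c:y_c>y'_c\}$, $\Gamma'=\{c:y_c<y'_c\}$ and $\Sigma=\Gamma\cup\Gamma'$. By symmetry it suffices to bound $(y-y')(\Gamma)$. We claim that some $A\in\mathcal A$ satisfies
$$A\cap\Sigma\subseteq\Gamma,\qquad y'(A)\le m-k,\qquad (y-y')(\Gamma\setminus A)\le2\sigma.\tag{3}$$

Let $E=\sum_{c\in\Gamma}(y_c-1)$. By Cauchy–Schwarz, (2) and (1), we have $E\le\sqrt{20Kd^2/M}\le m\tau/(4k)$.

- If $m\ge2k$, then $y'(\Gamma)\le E\le m/4\le(m-k)/2$. Lemma 2, applied to $\Gamma$, $\Sigma$ and $y'$, gives (3).
- If $m<2k$, then $E<\tau$, so $E\le\sigma$. Here we apply Lemma 2 to $\Gamma_0=\{c\in\Gamma:y_c=1\}$ instead. Since $y'(\Gamma_0)=0$ and $y(\Gamma\setminus\Gamma_0)\le2E$, we get (3) again.

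Recall that $m-k=\min(l,p_0-u)$. Hence $x'(\hat A)\le l$ and $x'(W\setminus\hat A)\ge u$. Lemma 1(b) with $R=W\setminus\hat A$ yields $(y-y')(A)\le2g$. Together with (3) this proves the first assertion.

Let $U=W$. Exchanging the roles in (3), we get $A'$ with $y(A')\le m-k$ and $(y'-y)(\Gamma'\setminus A')\le2\sigma$. The set $R=W\setminus(\hat A\cup\hat A')$ is a union of classes, so $(x-x')(R)\ge-2\sigma$. Moreover, $x(\hat A\cup R)\ge p_0-y(A')\ge u$. Lemma 1(a) yields $(y-y')(A)\le g+2\sigma$, and the second assertion follows. ∎

## 4 From Counts to Elements

Suppose that we already have a set $Q_0$ with $O(k)$ misclassified elements. Trying all corrections would cost $n^{O(k)}$ time. We use the profiles to point out a few suspects instead.

Let $\mathcal G$ be a family of maps from some set into $[M]$, where any two elements collide under at most a $2/M$ fraction of the maps. Given a set $L_h\subseteq[M]$ for each $h\in\mathcal G$, the *frequency* of an element $v$ is the fraction of maps with $h(v)\in L_h$.

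**Lemma 4.** *If $|L_h|\le J$ for all $h$, and $M\ge4J/\eta^2$, then at most $2J/\eta^2$ elements have frequency at least $\eta$.*

*Proof.* Let these elements form the set $\Lambda$. By Cauchy–Schwarz,
$$\eta^2|\Lambda|^2\le J\cdot\mathbb E_h\|h[\Lambda]\|_2^2\le J\big(|\Lambda|+2|\Lambda|^2/M\big)\le J|\Lambda|+\eta^2|\Lambda|^2/2.\qquad∎$$

The following procedure receives $Q_0$, an integer $\gamma$, and for every $h\in\mathcal G$ a set $\mathcal Y_h$ of integer vectors $y$ with $\|y-h[Q_0]\|_1\le D$. Put $t=\lceil\tau/5\rceil$.

**Repair:** Explore a search tree with root $Q_0$, down to depth $\lfloor D/t\rfloor$. At a node $Q$, a map $h$ *objects* if some $y\in\mathcal Y_h$ has $\operatorname{dist}(y,h[Q])\ge\gamma+\tau$. In this case fix one such $y$, and let $L_h$ be the set of classes where $y$ and $h[Q]$ differ. Otherwise let $L_h=\emptyset$.

(i) If fewer than half of the maps object, output $Q$ and stop.

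(ii) Otherwise, the *suspects* are the elements of frequency at least $\delta$. The children of $Q$ are the sets $Q\oplus T$, where $T$ consists of $t$ suspects.

Every node has $|Q\oplus Q_0|\le D$, hence $|L_h|\le K$. By Lemma 4 there are $O(k\lambda^2)$ suspects. A node therefore has at most $(O(\lambda^3))^t$ children, and the tree has $(2\lambda)^{O(k)}$ nodes.

Call $h$ *good* for a set $X$ if $h[X]\in\mathcal Y_h$ and all members of $\mathcal Y_h$ have distance at most $\gamma$ from $h[X]$.

**Lemma 5.** *If $|X\oplus Q_0|\le D$ and at least 90% of the maps are good for $X$, then Repair outputs a set $Q$ with $\operatorname{dist}(Q,X)\le\gamma+2\sigma$.*

*Proof.* Suppose that $Q$ is output. Since $|X\oplus Q|\le K$, the average number of colliding pairs in $X\oplus Q$ is at most $K^2/M\le\tau/10$. Hence some $h$ is good, does not object, and has at most $\sigma$ such pairs. For this map, $\operatorname{dist}(h[X],h[Q])\le\gamma+\sigma$. At most $\sigma$ elements of $X\setminus Q$ cancel against elements of $Q\setminus X$, and conversely. This gives the bound.

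Suppose that nothing is output. Consider a node $Q$ at depth $j$ with $|X\oplus Q|\le D-jt$; the root is one. At least 40% of the maps are good and object. Take such a map and its vector $y$, and assume that $y$ exceeds $h[Q]$ by a total of at least $\gamma+\tau$. On the classes where it does so, $y$ exceeds $h[X]$ by a total of at most $\gamma$. Hence at least $\tau$ elements of $X\setminus Q$ are mapped into $L_h$. In the opposite case, the same holds for $Q\setminus X$.

Thus the frequencies of the elements of $X\oplus Q$ sum to at least $2\tau/5$. Elements that are not suspects contribute at most $D\delta=\tau/5$. So $X\oplus Q$ contains $t$ suspects. It follows that $(j+1)t\le D$, and that some child $Q'$ has $|X\oplus Q'|\le D-(j+1)t$. This cannot go on forever. ∎

To get a starting set we use iterative compression, a technique due to Reed, Smith and Vetta [23]. This is why the design treats all initial segments.

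**Lemma 6.** *Suppose that the answers to the design on $W$ come from a consistent set $X$. Then we can compute a set $Q$ with $\operatorname{dist}(Q,X)\le3g$ in time $(2r\lambda)^{O(k)}\mathrm{poly}(d,N)$.*

*Proof.* We let the initial segment $U$ grow and maintain $Q\subseteq U$ with $\operatorname{dist}(Q,X\cap U)\le3g$. Initially both sets are empty. After adding an element to $U$ we have $|Q\oplus(X\cap U)|\le6g+1\le D$.

For each $h\in\mathcal H$ let $\mathcal Y_h$ be the set of profiles $y$ for $(U,h)$ with $\|y-h[Q]\|_1\le D$. To compute it we check at most $\binom{2M+D}{D}=(2r\lambda)^{O(k)}$ vectors. By Lemma 3, at least 95% of the maps are good for $X\cap U$, with $\gamma=2g+2\sigma$. So Repair, run on $U$, returns a set at distance at most $2g+4\sigma\le3g$. ∎

It remains to pass from $W$ to the large set $V$. Like Razborov [22] we use Reed–Solomon codes. We need the following consequence of [16]. Given $T$ points in $\mathbb F_N^2$, one can list, in deterministic time polynomial in $N$, all polynomials of degree less than $b$ that pass through more than $2\sqrt{bT}$ of them.

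**Theorem 1.** *For all $0\le l<u\le p_0\le d\le n$ and $0\le s\le g$, there is a nonadaptive strategy with error at most $g+s$ that uses $(2r)^{O(k)}\mathrm{poly}(d,\log n)$ tests. Describing the pools and computing the output takes time*
$$\Big(\frac{2rk}{s+1}\Big)^{O(k)}\mathrm{poly}(d,\log n).$$
*All hidden constants are absolute.*

*Proof.* Let $b=\lceil\log_2(n+1)\rceil$. Take a prime $N=\Theta(d^6b)$, with a sufficiently large constant factor, and let $W=\mathbb F_N$. Regard the $b$ binary digits of $v\in V$ as the coefficients of a polynomial, and let $\phi_\alpha(v)$ be its value at $\alpha\in W$. Two elements collide for fewer than $b$ values of $\alpha$. Hence, on any given set of at most $14d$ elements, $\phi_\alpha$ is injective for all but a $1/40$ fraction of the $\alpha$.

For every $\alpha$ and every pool $S$ of the design on $W$, we test $\phi_\alpha^{-1}(S)$. If $\phi_\alpha$ is injective on $P$, then $\phi_\alpha(P)$ is consistent with the answers for $\alpha$.

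Run the algorithm of Lemma 6 for each $\alpha$, and call the result $Q^\alpha$. If it fails or returns more than $4d$ elements, put $Q^\alpha=\emptyset$. This happens only if $\phi_\alpha$ is not injective on $P$. By list decoding we compute
$$Q_0=\{v\in V:\ \phi_\alpha(v)\in Q^\alpha\text{ for at least half of all }\alpha\}.$$

We claim that $|P\oplus Q_0|<D$. Otherwise take a $D$-set $T\subseteq P\oplus Q_0$. Each of its elements is misclassified by at least half of the $\alpha$. An $\alpha$ for which $\phi_\alpha$ is injective on $P\cup T$ misclassifies at most $6g$ elements of $T$. So $13k(\frac12-\frac1{40})\le6g$, which is false.

Finally we run Repair on $V$, starting from $Q_0$, with $\gamma=g+4\sigma$ and
$$\mathcal G=\{h\circ\phi_\alpha:\ h\in\mathcal H,\ \alpha\in W\}.$$
The collision probability is at most $1/M+b/N\le2/M$. To $h\circ\phi_\alpha$ we assign the profiles for $(W,h)$, with respect to the answers for $\alpha$, that lie within $\ell_1$-distance $D$ of $(h\circ\phi_\alpha)[Q_0]$. By Lemma 3, a fraction of at least $0.95\cdot39/40>0.9$ of the maps is good for $P$. By Lemma 5 the error is at most $g+6\sigma\le g+s$.

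We must find the suspects without scanning $V$. For each $\alpha$, list the $w\in W$ such that $h(w)\in L_{h\circ\phi_\alpha}$ for at least a $\delta/2$ fraction of the $h\in\mathcal H$. By Lemma 4 each list has at most $8K/\delta^2$ entries. The polynomial of a suspect passes through the lists for at least $\delta N/2$ values of $\alpha$. Since $N>128Kb/\delta^4$, list decoding finds it. We then check the frequencies of the listed elements directly. ∎

## 5 The Last Errors Are the Hardest

For $s=0$, the time in Theorem 1 contains a factor $k^{O(k)}$ that does not occur in the number of tests. We show that no choice of pools avoids it. This section is independent of the previous two, and it reuses some of their letters.

We use the hypotheses in their standard forms for 3-CNF formulas with $\nu$ clauses in which every variable occurs a bounded number of times. ETH says that, for some $\rho>0$, satisfiability cannot be decided in time $O(2^{\rho\nu})$ [17]. Gap-ETH says that, for some $\rho>0$, this time does not even suffice to distinguish satisfiable formulas from those where every assignment violates more than $\rho\nu$ clauses [12,20].

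Lower bounds of the form $k^{\Omega(k)}$ are known for hitting set problems [19], but two difficulties arise here. The reduction must answer every test legally without knowing the positives. And the seeker need not find the positives, or even a consistent set. For $p=k$, any $k$ elements that include one positive will do.

We start with a hitting set instance whose solutions are spread out evenly. The randomization follows Kilian's use [18] of branching programs.

**Lemma 7.** *There are constants $C\ge1$ and $\chi$, depending only on the occurrence bound, such that the following holds. Let a formula with $\nu$ clauses and integers $1\le a\le\nu$ and $z\ge C\nu/a$ be given, and put $q=10^a$. In time $\mathrm{poly}(\nu,z,q)$ we can construct a set $\Omega$, partitioned into $z$ rows of $q$ points, and $z+O(\nu)$ subsets of size $q$, called blocks, which include the rows. Call a set a solution if it has exactly one point in each row and meets all blocks. Then:*

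*(a) If a set meets all blocks and has more than one point in at most $j$ rows, then some assignment violates at most $a\lfloor j/(2\chi+2)\rfloor$ clauses.*

*(b) If the formula is satisfiable, there is a random solution that contains each point with probability $1/q$. Moreover, the rows have a coloring with $\chi$ colors such that the points chosen in rows of the same color are independent.*

*Proof.* Write each variable as the sum modulo 2 of two bits, its *shares*. A clause depends on at most six shares. By Barrington's theorem [2], it has a *program* consisting of a bounded number of *gates*. Each gate reads one share and, depending on its value, applies one of two permutations of $[5]$. The product is the identity if the clause is satisfied, and a 5-cycle otherwise. We may assume that every program has at least two gates.

A *state* of a gate consists of a bit and an input position in $[5]$. It determines an output position. We impose two kinds of constraints:

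- Any two gates that read the same share have the same bit.
- The output position of a gate is the input position of the cyclically next gate in its program.

Two gates *conflict* if they belong to the same program or read shares of the same variable. The conflict graph has bounded degree, so we can color it greedily with a constant number $\chi$ of colors. Split each color class into groups of $a$ gates, filling up with unconstrained gates. Each group becomes a row, whose points are its $q$ joint states.

Each constraint is an equation $f=f'$, where $f$ and $f'$ are functions on two different rows that take every value of their common range equally often. For each value $c$ we create a block, consisting of the points with $f\ne c$ in the first row and the points with $f'=c$ in the second. It has exactly $q$ points. One point from each of the two rows meets all these blocks iff the constraint holds.

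We take $2\chi+2$ disjoint copies of this system and add unconstrained rows, until there are $z$ rows.

(a) In some copy, at most $\lfloor j/(2\chi+2)\rfloor$ rows contain several points of the given set. The gates in the other rows of this copy have definite states, which satisfy all constraints among them. Give each share the bit shown by these gates, or any bit if none of them reads it. If all gates of a program have definite states, then its product has a fixed point, so its clause is satisfied.

(b) Fix a satisfying assignment. Independently in each copy, split every variable into two random shares, and start every program at a random position. Unconstrained gates and rows get independent uniform states. This gives a solution. Gates of one color read different variables, so their bits are independent and uniform. They belong to different programs, so their positions are independent and uniform even when all bits are given. ∎

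Next we build the adversary. The cyclic arrangement is modeled on the intersecting families of Erdős and Lovász [14] and of Frankl, Ota and Tokushige [15].

Take positive integers $w$ and $t\le z$, and put $\beta=tqw$. For $i\in\mathbb Z_3$ take a set $A_i$ of $2\beta-t$ elements and a set $\Omega_i$ that contains $w$ copies of every point of $\Omega$. These six *regions* are disjoint.

A *bundle* in $\Omega_i$ consists of all copies of the points of $t$ disjoint blocks, so it has $\beta$ elements. A *lifted solution* consists of one copy of each point of a solution. A *candidate of type $i$* is the union of

- a $\beta$-subset of $A_i$,
- a bundle in $\Omega_i$, and
- a lifted solution in $\Omega_{i+1}$.

Every candidate has $\kappa=2\beta+z$ elements. We choose the gap $g=\kappa-t$. The lower threshold $l$ and the number $p\ge\max(u,\kappa)$ can be arbitrary. The set $V$ consists of the regions, a set $F$ of $p-\kappa$ further elements, and any number of unused elements.

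We cannot compute a candidate, so we relax the notion. A *pseudo-candidate* is a vector obtained in the same way, except that the lifted solution is replaced by any vector in $[0,1]^{\Omega_{i+1}}$ that has sum $z$ and puts weight at least 1 on the copies of each block.

**Adversary:** Answer Yes to $S$ iff some pseudo-candidate $\xi$ has $|S\cap F|+\xi(S)\ge u$.

The three parts of $\xi$ can be optimized separately. Hence an answer is computed by trying all $t$-sets of blocks and solving three linear programs of polynomial size.

**Lemma 8.** *These answers are legal for $P=F\cup X$, simultaneously for all candidates $X$.*

*Proof.* Every pseudo-candidate $\xi$ has $\xi(X)\ge t$. Indeed, if their types agree, their parts in $A_i$ share at least $t$ elements. Otherwise the bundle of one of them lies in the same region as the third part of the other, and each of its $t$ blocks contributes at least 1.

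So $\xi$ has weight at most $\kappa-t=g$ outside $X$. Thus Yes implies $|S\cap P|\ge u-g=l+1$. Since $X$ is itself a pseudo-candidate, No implies $|S\cap P|<u$. ∎

Suppose that the formula is satisfiable, and run a strategy with error at most $g+s$, where $s<t$, against this adversary. Its output must be correct for all candidates. Let $Y$ be the part of the output in the six regions, and let $j=\min_X|X\cap Y|$. The two error bounds give
$$j\ge t-s,\qquad |Y|\le j+g+s=\kappa+j-(t-s).$$
If $|Y|>\kappa$, we delete arbitrary elements until $\kappa$ are left. Afterwards **$|Y|\le\kappa$, and $Y$ has at least $t-s$ elements in every candidate.**

The parts of a candidate can be chosen independently. Hence, for each type $i$, at least one of these alternatives holds:

- $(\mathrm A_i)$: $|Y\cap A_i|>\beta-t$.
- $(\mathrm B_i)$: $Y$ meets every bundle in $\Omega_i$.
- $(\mathrm C_{i+1})$: $Y$ has at least $t-s$ elements in every lifted solution in $\Omega_{i+1}$.

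Let $H_i$ be the set of points with some copy in $Y\cap\Omega_i$, and let $G_i\subseteq H_i$ be the set of points with all copies there. Then
$$|Y\cap\Omega_i|\ \ge\ |H_i|+(w-1)|G_i|.\tag{4}$$
A solution can be lifted so that it avoids $Y$ at all points outside $G_i$. So $(\mathrm C_i)$ implies that every solution has at least $t-s$ points in $G_i$. By Lemma 7(b),
$$(\mathrm C_i)\ \Longrightarrow\ |G_i|\ge(t-s)q.\tag{5}$$
It remains to choose the parameters so that $Y$ cannot afford three alternatives without solving the formula.

**Theorem 2.** *Assume ETH. There is a constant $c>0$ such that no deterministic strategy, adaptive or not, guarantees error $g$ in time $k^{ck}n^{O(1)}$. This holds even if $p$ is known and $l,p,n$ are any prescribed functions of $k$, provided that they are bounded by $2^{O(k)}$, computable in time $2^{O(k)}$, and satisfy $p\ge l+k$ and $n\ge p+k^2$ for large $k$.*

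*Proof.* Let $\nu$ be large. We take $s=0$, $t=1$ and $a=\lfloor\frac13\log_{10}\nu\rfloor$. Let $w$ be the least integer with $qw-1\ge C\nu/a$, and put $z=qw-1$. Then
$$w>q+2,\qquad \beta=z+1,\qquad k=\kappa=3z+2=O(\nu/\log\nu).$$
The regions have fewer than $k^2$ elements in total.

We simulate the strategy against the adversary, and reject if it gives no output within its time bound. Otherwise we form $Y$. We accept iff some $H_i$ meets all blocks and has several points in at most $2\chi+1$ rows. All this takes time $2^{O(c\nu)+o(\nu)}$. By Lemma 7(a) we accept only satisfiable formulas. If we accept all of them, ETH fails for small $c$.

So let the formula be satisfiable, and choose one true alternative for each type. Alternatives A and C require at least $z+1$ elements of $Y$ in their region, the latter by (4) and (5). Alternative $(\mathrm B_i)$ says that $H_i$ meets all blocks, which requires at least $z$ elements.

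If the three alternatives concern different regions, then one of these regions has at most $z$ elements of $Y$. Its alternative is some $(\mathrm B_i)$. Thus $H_i$ is a solution, and we accept.

Otherwise both $(\mathrm B_i)$ and $(\mathrm C_i)$ were chosen for some $i$. The third alternative concerns another region, so $|Y\cap\Omega_i|\le2z+2$. If $|G_i|>q$, then (4) gives
$$|Y\cap\Omega_i|\ge z+(w-1)(q+1)=2z+w-q>2z+2.$$
Hence $|G_i|=q$, and $|H_i\setminus G_i|\le2z+2-qw=z+1$.

The random solution of Lemma 7(b) always meets $G_i$, and it does so in one point on average. So it never contains two points of $G_i$. By independence, $G_i$ meets at most one row of each color, hence at most $\chi$ rows. Each of the other rows, at least $z-\chi$ in number, contains a point of $H_i\setminus G_i$. Therefore at most $\chi+1$ of them contain several. Altogether $H_i$ has several points in at most $2\chi+1$ rows, and we accept. ∎

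With a larger $t$, the same adversary shows how the time grows as the slack shrinks.

**Theorem 3.** *Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for every fixed $0<\varepsilon<\varepsilon_0$, no deterministic strategy guarantees error $(1+\varepsilon)g$ in time $(1/\varepsilon)^{ck}n^{O(1)}$. This holds even if $p$ is known and $l,p,n$ are any prescribed functions of $k$, provided that they are bounded by $k^{O(1)}$, computable in time $k^{O(1)}$, and satisfy $p\ge\max(l+k,2k)$ and $n\ge p+k^2$.*

*Proof.* Let $\rho\le1$ be as in Gap-ETH. Put $\eta=\rho/(2C)$ and $w=\lceil24/\eta\rceil$. Let $q=10^a$ be the largest power of ten with $\varepsilon qw\le\eta/72$. For small $\varepsilon$ we have $a\ge1$ and $\log(1/\varepsilon)=O(a)$.

Let $t$ be the least integer with $\beta=tqw\ge(1+\eta)(C\nu/a+1)$, and put $z=\lfloor\beta/(1+\eta)\rfloor$. For large $\nu$ we have $C\nu/a\le z\le2C\nu/a$ and $\kappa\le2k$, and the regions have fewer than $k^2$ elements. The slack $s=\lfloor\varepsilon g\rfloor\le3\varepsilon\beta$ satisfies $s/t\le\eta/24$.

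We simulate the strategy as before. To each $H_i$ we add the points of a maximal family of disjoint blocks missed by $H_i$. The resulting set meets all blocks. We accept iff one of these three sets has at most $(1+\eta)z$ points. In that case, by Lemma 7(a), some assignment violates at most $a\eta z\le\rho\nu$ clauses.

Suppose that we reject a satisfiable formula. Under $(\mathrm B_i)$ fewer than $t$ blocks were added, so $|H_i|>(1+\eta)z-tq>\beta-2-\beta/w$. Under $(\mathrm C_i)$, (5) gives $(w-1)|G_i|\ge\beta(1-1/w-s/t)$. Under $(\mathrm A_i)$ we have $|Y\cap A_i|>\beta-\beta/w$. Each of these quantities is at least $\beta(1-\eta/12)-2$. By (4) the contributions of the three types add up, so
$$|Y|\ge3\beta-\eta\beta/4-6.$$
But $|Y|\le2\beta+z\le3\beta-\eta\beta/2$. This is a contradiction for large $\nu$.

Since $k=O(\nu/a)$, the strategy takes time $2^{O(c\nu)}\mathrm{poly}(\nu)$. Since $t=\Theta(\nu/(aq))$, an answer takes time $\binom{O(\nu)}t\mathrm{poly}(\nu)=2^{O(\nu/q)}\mathrm{poly}(\nu)$. The constants in these exponents do not depend on $\varepsilon$. For small $c$ and $\varepsilon_0$ this contradicts Gap-ETH. ∎

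For $s=\lfloor\varepsilon g\rfloor$ and $\varepsilon\le 1$, Theorem 1 gives time $(2r/\varepsilon)^{O(k)}\mathrm{poly}(d,\log n)$. Thus Theorem 3 is tight for bounded $r$, up to the constant $c$. Majority tests with a logarithmic gap, where $r\le2$, give a simple illustration of Theorems 1 and 2.

**Corollary 1.** *Let $n=2^k$. Let $p=p(k)$ be known, computable in time $2^{O(k)}$, and satisfy $k\le p\le n/2$. Let $l=\lfloor(p-k)/2\rfloor$ and $u=l+k$. Then polynomially many nonadaptive tests suffice for error $g$. For every fixed $\varepsilon>0$, error $(1+\varepsilon)g$ is achievable in polynomial time. Under ETH, no deterministic strategy achieves error $g$ in polynomial time.* ∎

Our reductions use that a single output must be correct for all candidates. We leave open whether a randomized seeker who may fail with constant probability can be faster.

## 6 A Concise Picture of All Solutions

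For $l=0$ and $u=2$, Damaschke [11] describes the solution space as a star. We give a counterpart for all thresholds. Define the *ball*
$$B(Q;a,b)=\{X:\ |X\setminus Q|\le a,\ |Q\setminus X|\le b\}.$$
We will cover the consistent sets by few balls whose union has diameter at most $g$.

The union may also contain inconsistent sets. However, no stronger restriction can be guaranteed in the worst case. For any family of diameter at most $g$, the adversary can answer Yes iff some member has at least $u$ elements in the pool. These answers are legal for all members at once. The proof combines Section 4 with a sunflower argument of the usual kind.

**Theorem 4.** *From $(2r)^{O(k)}\mathrm{poly}(d,\log n)$ nonadaptive tests we can compute, in time $(2rk)^{O(k)}\mathrm{poly}(d,\log n)$, a list of $(2k)^{O(k)}$ balls with the following properties. Every consistent set lies in one of the balls, and any two sets in their union have distance at most $g$.*

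*Proof.* We follow the proof of Theorem 1 with $s=0$, but enlarge $M$ to $\Theta(k^4r^2)$, so that also $M\ge48D^2/\delta^2$. We compute $Q_0$, $\mathcal G$ and the sets $\mathcal Y_h$ for $h\in\mathcal G$ as before. Any consistent set $X$ could be $P$. Hence $|X\oplus Q_0|\le D$, and at least 90% of the maps are good for $X$. By Lemma 3, every $\mathcal Y_h$ has diameter at most $g$. By (1), at least 90% of the maps are injective on any given set of at most $K$ elements.

We grow search trees from the roots $(Q_0,a,b)$ with $a+b\le D$. At a node $(Q,a,b)$, consider the vectors $y\in\mathcal Y_h$ for which the positive and negative parts of $y-h[Q]$ have sums $a$ and $b$. We call the supports of these differences *petals*. If $a+b>0$, choose a maximal family of disjoint petals, and call $h$ *rich* if this family has more than $3D$ members. If $a=b=0$, call $h$ rich if such a $y$ exists.

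If at least 60% of the maps are rich, we output $B(Q;a,b)$, and the node is a leaf. Otherwise let $L_h$ be the union of the chosen petals if $h$ is not rich, and let it be empty if $h$ is rich. For each element $v$ of frequency at least $\delta=1/(5D)$ we create a child. It is $(Q\cup\{v\},a-1,b)$ if $v\notin Q$ and $a>0$, and it is $(Q\setminus\{v\},a,b-1)$ if $v\in Q$ and $b>0$.

Since $|L_h|\le3D^2$, Lemma 4 bounds the number of children by $O(k^4)$. They are found by list decoding as in Theorem 1, with $3D^2$ in place of $K$, for which $N=\Theta(d^6\log n)$ is still large enough. The depth is at most $D$. This gives the bounds on size and time.

*Covering.* Let $X$ be consistent. A node *fits* $X$ if $|X\setminus Q|=a$ and $|Q\setminus X|=b$. One of the roots fits. If a fitting node has $a=b=0$, then all good maps are rich, and its ball is output.

Consider a fitting node whose ball is not output. At least 20% of the maps are good, not rich, and injective on $X\oplus Q$. For each of them, the image of $X\oplus Q$ is a petal, and it meets $L_h$ by maximality. So some $v\in X\oplus Q$ has frequency at least $\delta$, and its child fits $X$. Eventually we output a ball that contains $X$.

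*Diameter.* Let $B(Q;a,b)$ and $B(Q';a',b')$ be output, possibly the same ball. We have $|Q\oplus Q'|\le2D$. Some $h$ is rich for both nodes and injective on $Q\oplus Q'$. Choose a vector $y$ for the first node whose petal avoids the image of $Q\oplus Q'$. Choose $y'$ for the second node whose petal avoids this image and the first petal. This is possible because at most $3D$ classes are forbidden. The three terms in
$$y-y'=(y-h[Q])+(h[Q]-h[Q'])+(h[Q']-y')$$
have disjoint supports. Therefore $a+|Q\setminus Q'|+b'\le\operatorname{dist}(y,y')\le g$. The left side bounds $|X\setminus X'|$ for all $X$ in the first ball and $X'$ in the second. ∎

The number of balls cannot be reduced to $k^{o(k)}$, and this needs no complexity assumption. Erdős and Lovász [14] constructed intersecting families of at least $k!$ sets of size $k$, such that no smaller set meets all members. For $l=0$, $p=u=k$ and large $n$, the adversary can keep all members consistent.

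In a cover as in Theorem 4, every set in every ball then meets all members, and hence has at least $k$ elements. If $B(Q;a,b)$ contains a member $X$, it also contains $X\cap Q$ and $Q$. It follows that $X\subseteq Q$ and $|Q|<2k$. So each ball contains fewer than $4^k$ members, and at least $k!/4^k$ balls are needed.
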